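# On the Complexity of Parametric Linear Programs with Two Variables per Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boveroux, Carvalho, Lodi and Louveaux showed that it is NP-complete to minimize or maximize, over a scalar $\lambda$, the optimal value of a linear program with constraint matrix $A+\lambda D$. We ask what happens when the objective and every inequality involve at most two variables. We show that both problems can then be solved in time $L^{O(\log^2 L)}$ on inputs of length $L$. Under the Exponential Time Hypothesis this exponent is optimal up to a constant factor, so the problems are neither polynomial nor NP-hard. Unconditionally, with $n$ variables and polynomially many rows, the value function has $n^{\Theta(\log^2 n)}$ pieces in the worst case. This exceeds the classical $n^{\Theta(\log n)}$ for parametric shortest paths. If every matrix entry is $0$, $\pm1$ or $\pm\lambda$, the optimal exponent drops to $\Theta(\log L)$. If the objective is unrestricted, both problems are NP-complete.

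## 1 Introduction

When one uncertain quantity enters many coefficients of a linear program, the optimal value can depend on it in a complicated way. We consider

$$
f(\lambda)=\min\{\mathbf c^\top\mathbf x \mid (A+\lambda D)\mathbf x\le \mathbf b,\ \mathbf x\ge \mathbf 0\},\qquad \lambda\in\Lambda=[\lambda_1,\lambda_2], \tag{$\mathcal P(\lambda)$}
$$

with rational data, $m$ rows and $n$ variables. Boveroux et al. [2] proved that finding the best or the worst value of $f$ on $\Lambda$ is NP-complete. Their three tractable cases confine the parameter: $D$ has one sign, one non-zero row or one non-zero column.

We let the parameter appear in any number of rows and columns, and ask instead that each row be short. Three variables per row is no restriction, since long sums can be split using auxiliary variables. With one variable per row, the program decouples. The remaining case is two variables per row. By duality it includes routing through a network whose arcs lose part of their flow, with $\lambda$ acting as an efficiency.

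Does optimizing over $\lambda$ remain NP-hard in this case, or does it become polynomial? Under a standard hypothesis, we show that neither holds, and we determine the running time up to a constant factor in the exponent.

### 1.1 Related work

The question lies between sensitivity analysis, sparse linear programming and parametric shortest paths.

For a parametric constraint matrix, Zuidwijk [17] describes $f$ as a piecewise rational function by following the optimal basis. Istace et al. [8] study how the optimal solutions move. The NP-completeness theorem of [2] is our starting point.

Without a parameter, feasibility with two variables per inequality is strongly polynomial [10], and so is optimization [4]. Nelson [13] decided feasibility by $O(\log n)$ rounds of Fourier–Motzkin elimination. Lueker, Megiddo and Ramachandran [9] parallelized this method and showed that a general objective makes the problem P-complete. Our algorithm runs Nelson's method for all $\lambda$ at once. Bounding the number of pieces by simulating a shallow computation is an idea used by Mulmuley [11].

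For shortest paths with arc lengths affine in $\lambda$, Gusfield [6] proved an upper bound of $n^{O(\log n)}$ breakpoints, and Carstensen [3] proved a matching lower bound. Her construction was simplified in [12] and made planar in [5]. The upper bound yields quasi-polynomial algorithms for nonconvex path problems with two criteria [14]. We know of no earlier proof that such running times are necessary, although a few other natural problems are believed to have complexity $n^{\Theta(\log n)}$ [15].

### 1.2 Our contributions

Section 2 states the problems and expresses networks with gains as two-variable programs. Section 3 proves the matching bounds. The main new step is Lemma 4. It uses gains to multiply the number of local minima of a network's value by $n^{\Omega(\log n)}$ while only doubling the network, up to an additive term. This step can be repeated $\Omega(\log n)$ times. Section 4 treats unit entries and unrestricted objectives, and Section 5 lists open questions.

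## 2 Problem statement

An instance is a *two-variable instance* if $\mathbf c$ has at most two non-zero entries and each row of $A+\lambda D$ has at most two entries that are not identically zero. As in [2], $f=+\infty$ means infeasible and $f=-\infty$ means unbounded. For a rational $K$, the min–min and max–min problems ask whether

$$
\exists\lambda\in\Lambda:\ f(\lambda)\le K \quad\text{(D-min)},\qquad\qquad \exists\lambda\in\Lambda:\ f(\lambda)\ge K \quad\text{(D-max)}.
$$

We write $L$ for the encoding length. The *number of pieces* of $f$ is the least number of intervals, possibly single points, that partition $\Lambda$ so that on each of them $f$ is a rational function or is constantly $+\infty$ or $-\infty$.

The Exponential Time Hypothesis (ETH) [7] states that, for some $\varepsilon_0>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\varepsilon_0N})$.

### 2.1 An auxiliary reformulation

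A *network* is an acyclic digraph with a source and a sink. Each arc $e$ has a rational *gain* $g_e>0$ and a *cost* $q_e\in\mathbb Q[t]$ of degree at most two. Paths always run from the source to the sink. The path $\pi=e_1e_2\cdots e_k$ has gain $g_\pi=\prod_i g_{e_i}$ and cost

$$
q_\pi=q_{e_1}+g_{e_1}q_{e_2}+g_{e_1}g_{e_2}q_{e_3}+\cdots .
$$

The *value* of the network is $F(t)=\min_\pi q_\pi(t)$.

We may substitute an affine function for $t$, multiply all costs by a positive number, or add a constant by prepending an arc of gain 1. Each operation acts on $F$ in the same way and preserves the path gains. Two networks in parallel have value $\min\{F_1,F_2\}$. In series they have value $\min_\pi(q_\pi+g_\pi F_2)$, where $\pi$ ranges over the paths of the first.

**Lemma 1.** *Given a network, one can construct in polynomial time a two-variable instance with $m=O(n)$ and $f(\lambda)=-F(\lambda-1)$ for all $\lambda\ge1$. If all gains equal 1, every entry of $A+\lambda D$ is $0$, $\pm1$ or $\pm\lambda$.*

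*Proof.* Substitute $t=\lambda-1$ and delete the nodes that lie on no path. Let $s$ be the source and put $C_{\rm sink}=0$. In reverse topological order, choose numbers $C_u\ge0$ so that, for each arc $e=(u,v)$, the polynomial

$$
q_e+(C_u-g_eC_v)(1+\lambda+\lambda^2)=\alpha_0+\alpha_1\lambda+\alpha_2\lambda^2
$$

has nonnegative coefficients. By telescoping, these new arc costs raise the cost of every path by $C_s(1+\lambda+\lambda^2)$.

Take a variable $x_u$ for each node, with $x_{\rm sink}\le0$. For each arc, take four more variables and the rows

$$
\lambda y_1\le g_ex_v,\quad \lambda y_2\le y_1,\quad y_3\le y_2+\alpha_2,\quad y_4\le\lambda y_3+\alpha_1,\quad x_u\le\lambda y_4+\alpha_0 .
$$

For $x_v\ge0$, these have a solution $\mathbf y\ge\mathbf 0$ exactly when $x_u\le g_ex_v+\alpha_0+\alpha_1\lambda+\alpha_2\lambda^2$. The largest feasible $x_s$ is therefore the least new path cost. Finally, add $z_1\ge C_s$, $z_2\ge\lambda z_1+C_s$ and $z_3\ge\lambda z_2+C_s$, and minimize $z_3-x_s$. ∎

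## 3 Complexity

Our main result is the following.

**Theorem 2.** *For two-variable instances:*

1. *The function $f$ has at most $m^{O(\log n)}n^{O(\log^2n)}$ pieces, and D-min and D-max can be solved in time $L^{O(\log^2L)}$.*
2. *For infinitely many $n$, there are instances with $m=O(n)$ and $n^{\Omega(\log^2n)}$ pieces.*
3. *Under ETH, there is $\varepsilon>0$ such that neither problem can be solved in time $O(L^{\varepsilon\log^2L})$, even when $f$ is finite on all of $\Lambda$.*

*In particular, under ETH both problems are neither in P nor NP-hard.*

Section 3.1 builds the networks used in the reductions of Sections 3.2 and 3.3. Section 3.4 gives the algorithm.

### 3.1 Networks that measure distance

For a finite nonempty set $M\subset\mathbb Z$, let $d_M(t)=\min\{1,\operatorname{dist}(t,M)^2\}$.

**Definition 1.** A network *represents $M$ with accuracy $\delta$* if every path gain lies in $[1,1+\delta]$ and $|\min\{1,F(t)\}-d_M(t)|\le\delta$ for all real $t$.

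Fix an integer $h\ge2$ and put $W=2^h$. A *digit* is an element of $\{0,\dots,W-1\}$. A *box* of length $j$ is a product $R_1\times\dots\times R_j$ of nonempty sets of digits. Given integer bases $\beta_1,\beta_2,\ldots\ge W$, the *code* $\mu_j$ of a digit string $(r_1,\dots,r_j)$ is defined by

$$
\mu_0=0,\qquad \mu_j=\beta_j\mu_{j-1}+r_j .
$$

Distinct strings of the same length have distinct codes.

Our goal is to represent the codes of any box of length $h^2$ by a network of size $2^{O(h)}$. We first reach length $h$ without gains. The use of mirrored and shifted copies comes from the constructions in [3, 12]. We need in addition that the optimal lines be tangent to one parabola.

**Lemma 3.** *There are bases $\ell_1,\dots,\ell_h\ge10W$ and an integer $B\ge\ell_1\cdots\ell_h$, of $2^{O(h)}$ bits, with the following property. Let $\Gamma$ be the set of codes of a box of length $k\le h$ in these bases. In time $2^{O(h)}$ one can construct an acyclic digraph with arc weights $p_e\ge0$ and $w_e$, whose sums $p_\pi$ and $w_\pi$ along paths satisfy:*

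1. *$w_\pi\ge p_\pi^2$ and $\sum_{e\in\pi}(p_e+|w_e|)\le B$ for every path $\pi$;*
2. *$G(u):=\min_\pi(u^2-2p_\pi u+w_\pi)$ satisfies $\min\{1,G\}=d_\Gamma$.*

*Proof.* Put $S=hW$, $P_0=0$, $\ell_k=16SP_{k-1}+10W$ and $P_k=\ell_kP_{k-1}+W$.

A *walk of order 0* is a single integer in $\{0,\dots,S\}$. A *walk of order $k$* consists of a walk $\mathbf s'$ followed by the reverse of a walk $\mathbf s''$, both of order $k-1$, such that

$$
r:=\operatorname{last}(\mathbf s'')-\operatorname{last}(\mathbf s')\in R_k .
$$

All these conditions concern consecutive entries. The walks of order $k$ are therefore the paths of a graph with $2^k$ layers of $S+1$ nodes, to which we attach a source and a sink.

Set $p=v=w=0$ for order 0. For order $k$, with $\ell=\ell_k$ and primes referring to $\mathbf s'$ and $\mathbf s''$, set

$$
\begin{aligned}
p&=\tfrac{\ell}{2}(p'+p'')+r,\\
v&=\tfrac{\ell}{2}(v'+v'')+r\operatorname{last}(\mathbf s'),\\
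w&=\tfrac{\ell^2}{2}(w'+w'')+2\ell(v''-v')+r^2 .
\end{aligned}
$$

By induction, each of these is a sum of terms that depend only on a position and the two consecutive entries at that position. This defines the arc weights, and $p_e\ge0$. Induction also gives $0\le p\le P_k$ and $0\le v\le Sp$. Moreover, adding a constant $a$ to all entries preserves $p$ and increases $v$ by $ap$.

The excess $\Delta=w-p^2$ satisfies

$$
\Delta=\tfrac{\ell^2}{2}(\Delta'+\Delta'')+\tfrac{\ell^2}{4}(p'-p'')^2+\ell\big[2(v''-v')-r(p'+p'')\big]. \tag{1}
$$

Call a walk *regular* if it has order 0, or if $\mathbf s'$ is regular and $\mathbf s''=\mathbf s'+r\mathbf 1$. Its digit string is that of $\mathbf s'$ followed by $r$. A regular walk is determined by its digit string up to an additive constant, and $p$ is the code of that string. Every string of the box occurs, because a regular walk starting at 0 stays in $[0,kW]$.

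We claim that $\Delta=0$ for regular walks and $\Delta\ge1$ for all others. For a regular walk, $p''=p'$ and $v''-v'=rp'$, so (1) vanishes by induction. For any other walk, either one half is not regular, or both are regular with different codes. The first two terms of (1) then sum to at least $\ell^2/4$, while the bracket is at least $-4SP_{k-1}$. Hence $\Delta\ge\ell(\ell/4-4SP_{k-1})\ge1$.

Since $G(u)=\min_\pi\big((u-p_\pi)^2+\Delta_\pi\big)$, the claim proves assertion 2. Finally, $\log P_k\le2\log(1+P_{k-1})+O(h)$, so all numbers have $2^{O(h)}$ bits. We take $B$ large enough for the full boxes of lengths $1,\dots,h$. ∎

The next step appends a whole block of $h$ digits. At offset $u$ from a point of $M$, two oppositely shifted copies of a network compute $u^2+cu$ and $u^2-cu$ for a large constant $c$. A gain slightly above 1 between them upsets the cancellation of the linear terms. It thus displaces the minimum, by the same amount near every point of $M$.

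**Lemma 4.** *Let $\Gamma$ be as in Lemma 3, let $\sigma\ge400B^4$ be an integer, and let $\mathcal N$ represent $M$ with accuracy $\sigma^{-3}$. Then $\sigma M+\Gamma$ is represented with accuracy $400B^4/\sigma$ by a network made of two copies of $\mathcal N$, one copy of the graph of Lemma 3, and $O(1)$ further arcs.*

*Proof.* Let $F$ be the value of $\mathcal N$. Modify two copies of $\mathcal N$ so that their values are

$$
X=\frac{\sigma^2}{2}\Big(F\big(\tfrac t\sigma+\tfrac18\big)-\tfrac1{64}\Big),\qquad Z=\frac{\sigma^2}{2}\Big(F\big(\tfrac t\sigma-\tfrac18\big)-\tfrac1{64}\Big).
$$

Give each arc of the graph of Lemma 3 the gain $1+16p_e/\sigma$ and the constant cost $w_e$. Join the first copy, this graph and the second copy in series, and let $\widehat F$ be the resulting value.

For a path $\pi$ of the middle graph, put $\xi=16p_\pi/\sigma\le1/25$. Since $1+\xi\le g_\pi\le e^\xi$, we have

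$$
\xi\le g_\pi-1\le\xi+\xi^2\le32B/\sigma,\qquad |q_\pi-w_\pi|\le32B^2/\sigma. \tag{2}
$$

The path gains of the whole network therefore lie between 1 and $(1+\sigma^{-3})^2(1+32B/\sigma)\le1+400B^4/\sigma$.

Let $Y=\min_\pi(q_\pi+g_\pi Z)$ be the value of the last two parts. The bound on the gains of the first copy gives

$$
|\widehat F-X-Y|\le\sigma^{-3}|Y|. \tag{3}
$$

*Case 1: $\operatorname{dist}(t/\sigma,M)>3/8$.* Then $F(t/\sigma\pm1/8)\ge1/16-\sigma^{-3}$, so $X,Z\ge\sigma^2/64$. It follows that $Y\ge Z-2B\ge0$ and $\widehat F\ge X\ge1$. Also $d_{\sigma M+\Gamma}(t)=1$, since $\Gamma\subseteq[0,B]$. The error is zero.

*Case 2: $t=\sigma\mu+u$ with $\mu\in M$ and $|u|\le3\sigma/8$.* Both points $t/\sigma\pm1/8$ lie within $1/2$ of the integer $\mu$. Hence $X$ and $Z$ are within $1/(2\sigma)$ of

$$
X_0=\frac{u^2}{2}+\frac{\sigma u}{8}\qquad\text{and}\qquad Z_0=\frac{u^2}{2}-\frac{\sigma u}{8},
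$$

respectively. In particular, $|Y|\le2B+2|Z|\le\sigma^2$. For every middle path,

$$
X_0+g_\pi Z_0=u^2-2p_\pi u+(g_\pi-1)\frac{u^2}{2}-(g_\pi-1-\xi)\frac{\sigma u}{8}.
$$

Using (2) and (3) and minimizing over $\pi$, we obtain

$$
|\widehat F(t)-G(u)|\le\frac{16Bu^2+32B^2|u|+32B^2+3}{\sigma}\le\frac{51B^2(1+u^2)}{\sigma}.
$$

Assertion 1 of Lemma 3 gives $u^2\le2G(u)+2B^2$. Thus $|\widehat F-G|\le\eta(1+G)$ with $\eta=153B^4/\sigma<1$. If $G\le1$, this is at most $2\eta$. If $G>1$, it gives $\widehat F\ge1-2\eta$. Either way,

$$
|\min\{1,\widehat F(t)\}-d_\Gamma(u)|\le2\eta\le400B^4/\sigma .
$$

Finally, $d_\Gamma(u)=d_{\sigma M+\Gamma}(t)$, because every other translate of $\Gamma$ is at distance at least $5\sigma/8-B\ge1$ from $t$. ∎

**Proposition 5.** *Let $J=h^2$. There are bases $\beta_1,\dots,\beta_{J+1}\ge10W$ such that, for every box of length $j\le J$, a network representing its codes with accuracy $\beta_{j+1}^{-6}$ can be constructed in time $2^{O(h)}$.*

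*Proof.* Put $H_{h+1}=400B^4$ and $H_i=H_{i+1}^7$ for $i=h,\dots,1$. Let $\beta_{(i-1)h+1}=H_i$, and let $\beta_{(i-1)h+k}=\ell_k$ for $2\le k\le h$.

We use induction on $j$. For $j=0$, one arc of gain 1 and cost $t^2$ represents $\{0\}$ exactly. Now let $j=(i-1)h+k$ with $1\le k\le h$. The set of codes is $\sigma M+\Gamma$, where $M$ comes from the first $(i-1)h$ digits, $\Gamma$ comes from the last $k$, and $\sigma=H_i\ell_2\cdots\ell_k\in[H_i,H_i^2]$.

By induction, $M$ is represented with accuracy $H_i^{-6}\le\sigma^{-3}$. Lemma 4 then gives accuracy

$$
400B^4/\sigma\le H_{i+1}^{-6}\le\beta_{j+1}^{-6}.
$$

We apply Lemma 4 at most $h$ times. Each application doubles the number of arcs and adds $2^{O(h)}$ more. It also adds $O(\log H_1)=O(7^h\log B)=2^{O(h)}$ bits to each coefficient. ∎

### 3.2 Hardness of the min–min problem

Let $\varphi$ be a 3-CNF formula with at most $hJ$ variables. We identify its variables with the bits of $J$ digits, so every assignment has a code. We assume that no clause is repeated or contains complementary literals. The assignments that falsify a given clause then form a box, as do those that make a given literal true.

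**Theorem 6.** *In time $2^{O(h)}$ one can construct a two-variable instance of D-min, with $f$ finite on $\Lambda$, that is a YES-instance if and only if $\varphi$ is satisfiable.*

*Proof.* Let $M_j$ be the set of all codes of length $j$, and let $F_j$ be the value of the network representing it. For each clause $C$, let $F_C$ be the value of the network representing the codes that falsify $C$. Put

$$
t_j=\frac{t}{\beta_{j+1}\cdots\beta_J},\qquad v_j=t_j-\frac{W-1}{2\beta_{j+1}},\qquad \rho_j=\frac12-\frac{W}{2\beta_{j+1}}\ge0.45,
$$

so that $t_J=t$. Restrict $t$ to the interval on which $0\le t_1\le W-\frac12$, and consider the conditions

$$
F_j\big(v_j\pm\tfrac12\big)\ge\rho_j^2+\frac{1}{10\beta_{j+1}}\qquad(1\le j<J,\ \text{both signs}), \tag{4}
$$

$$
F_C(t)\ge\tfrac12\qquad(\text{all clauses }C). \tag{5}
$$

Subtract the right-hand sides and join these networks in parallel. The resulting value is nonnegative exactly where (4) and (5) hold. By Lemma 1, the existence of such a $t$ is an instance of D-min with $K=0$.

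Suppose that $t$ is the code of a satisfying assignment, and let $\mu_j$ be the codes of its prefixes. We have

$$
t_j-\mu_j=\frac{r_{j+1}+t_{j+1}-\mu_{j+1}}{\beta_{j+1}},
$$

so backward induction gives $0\le t_j-\mu_j\le0.1$. Hence $t$ lies in the allowed interval, and $|v_j-\mu_j|\le(W/2-0.4)/\beta_{j+1}$. The points $v_j\pm\frac12$ are thus at distance at least $\rho_j+0.4/\beta_{j+1}$ from $\mathbb Z$. At these points $F_j\ge\rho_j^2+0.36/\beta_{j+1}-\beta_{j+1}^{-6}$, which gives (4). Condition (5) holds because $t$ is at distance at least 1 from every falsifying code.

Conversely, assume (4) and (5). We show by induction that $\operatorname{dist}(t_j,M_j)\le\frac12$. For $j=1$ this follows from the range of $t$. Suppose that $|t_j-\mu|\le\frac12$ with $\mu\in M_j$, so that $|v_j-\mu|\le0.55$.

If $|v_j-\mu|>W/(2\beta_{j+1})$, one of the points $v_j\pm\frac12$ lies within $\rho_j$ of $\mu$. There $F_j\le\rho_j^2+\beta_{j+1}^{-6}$, contrary to (4). Therefore $|v_j-\mu|\le W/(2\beta_{j+1})$, which means

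$$
t_{j+1}\in\beta_{j+1}\mu+\big[-\tfrac12,\,W-\tfrac12\big].
$$

This completes the induction. So $t$ lies within $\frac12$ of the code of some assignment. If that assignment falsified a clause $C$, we would have $F_C(t)\le\frac14+\beta_{J+1}^{-6}$, contrary to (5). ∎

### 3.3 Hardness of the max–min problem

**Theorem 7.** *The statement of Theorem 6 also holds for D-max.*

*Proof.* Let $\kappa$ be the number of clauses and let $\delta=\beta_{J+1}^{-6}$. Since $\kappa\le8h^9\le8W^6$, we have $\kappa\delta\le10^{-5}$.

For a clause $C$, let $M_C$ be the set of codes that satisfy it. Join in parallel the networks for its literals, and add the constant $\delta$. The resulting value $G_C$ satisfies $G_C\ge d_{M_C}\ge0$ everywhere and $G_C\le2\delta$ on $M_C$.

Join these $\kappa$ networks in series. In the cost of a path, the contribution of each clause is nonnegative and is multiplied by a number in $[1,(1+\delta)^\kappa]\subseteq[1,2]$. The value $F$ therefore satisfies

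$$
\sum_CG_C\le F\le2\sum_CG_C .
$$

At the code of a satisfying assignment, $F\le4\kappa\delta\le\frac1{10}$. If $\varphi$ is unsatisfiable, take any real $t$ and a nearest integer. That integer is missing from some $M_C$, so $F(t)\ge d_{M_C}(t)\ge\frac14$. Apply Lemma 1 with $0\le t\le\max M_J$ and $K=-\frac1{10}$. ∎

### 3.4 A quasi-polynomial algorithm

**Theorem 8.** *For a two-variable instance, $f$ has at most $m^{O(\log n)}n^{O(\log^2n)}$ pieces. They can be computed, and D-min and D-max decided, in time $m^{O(\log n)}n^{O(\log^2n)}L^{O(1)}$.*

*Proof.* Assume that $n\ge3$ and that the objective involves only $x_1$ and $x_2$. Count the sign constraints as rows, and scale all rows to have integer data.

First fix $\lambda$. For $i\ne j$, let $Q_{ij}\subseteq\mathbb R^2$ be the polyhedron defined by the rows that involve only $x_i$ and $x_j$. A *round* replaces every $Q_{ij}$ simultaneously by

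$$
Q_{ij}\cap\bigcap_{l\ne i,j}\big\{(x_i,x_j)\mid\exists x_l:\ (x_i,x_l)\in Q_{il},\ (x_l,x_j)\in Q_{lj}\big\}. \tag{6}
$$

By Lemma 11 in Appendix A, after $O(\log n)$ rounds $f(\lambda)$ is the minimum of the objective over $Q_{12}$. Moreover, all irredundant descriptions met along the way have at most $E=m\,n^{O(\log n)}$ inequalities.

Now let $\lambda$ vary. We maintain a partition of $\Lambda$ into *cells*, each an open interval or a point. For each cell and each pair $i,j$, we store a list of inequalities with coefficients in $\mathbb Z[\lambda]$ that describes $Q_{ij}$ throughout the cell. A round has two steps.

1. Split the cell at the roots of all non-zero coefficients. On each new cell the signs are constant, so division-free Fourier–Motzkin elimination produces lists for (6).
2. Split again at the roots of all non-zero minors of the new lists, right-hand sides included. Then delete redundant inequalities one at a time.

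The deletions are valid on the whole cell. Indeed, by Farkas' lemma a row is implied by others exactly when it, or $(0,0\mid-1)$, lies in the cone generated by them and $(0,0\mid1)$. By Carathéodory's theorem and Cramer's rule, this depends only on the signs of the minors.

After $k$ rounds the coefficients have degree at most $2^k=n^{O(1)}$ and $2^{O(k)}L$ bits. Each list has three columns. A round therefore splits a cell into $(nE)^{O(1)}$ cells, and the final number of cells is

$$
(nE)^{O(\log n)}=m^{O(\log n)}n^{O(\log^2n)}. \tag{7}
$$

Split once more by the minors of the list for $Q_{12}$ with the objective row appended. Since $Q_{12}$ lies in the nonnegative quadrant, on each cell either $f$ is constantly $+\infty$ or $-\infty$, or a fixed pair of rows gives an optimal vertex. Comparing $f$ with $K$ is then a univariate sign problem.

Every cell endpoint is a root of an integer polynomial of degree and bit size $L^{O(1)}$. Isolating and comparing such roots, and evaluating signs at them, takes polynomial time [1]. ∎

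*Proof of Theorem 2.* Assertion 1 is Theorem 8.

For assertion 2, apply Lemma 1 to the network representing $M_J$. Its value is below $\frac18$ at each of the $2^{h^3}$ codes $\mu$, and above $\frac18$ at each $\mu+\frac12$. On a piece it equals a single quadratic, so a piece contains at most two codes. There are thus at least $2^{h^3-1}$ pieces, while $n=2^{O(h)}$.

For assertion 3, take a formula with $N$ variables and put $h=\lceil N^{1/3}\rceil$. Theorems 6 and 7 produce instances with $\log^3L=O(N)$. An algorithm with running time $O(L^{\varepsilon\log^2L})$ would decide the formula in time $2^{O(\varepsilon N)}$, contradicting ETH for small $\varepsilon$.

Finally, if either problem were NP-hard, assertion 1 would solve 3-SAT in quasi-polynomial time, again contradicting ETH. ∎

## 4 Two neighbouring cases

### 4.1 Unit entries

Suppose that $\lambda$ is the only efficiency in the model, so that every entry of $A+\lambda D$ is $0$, $\pm1$ or $\pm\lambda$. This removes exactly one logarithm.

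**Theorem 9.** *For two-variable instances with such entries, D-min and D-max can be solved in time $L^{O(\log L)}$. Under ETH, there is $\varepsilon>0$ such that neither can be solved in time $O(L^{\varepsilon\log L})$.*

*Proof.* Run the algorithm of Theorem 8. By induction, if an inequality of round $k$ has two non-zero coefficients, their ratio is $\pm\lambda^e$ with $|e|\le2^k$. For fixed $\lambda$ there are thus $O(2^k)$ normal directions, and an irredundant list uses each at most once. After the first round we may take $E=n^{O(1)}$, and (7) becomes $m^{O(1)}n^{O(\log n)}$.

For the lower bound, give the arcs in Lemma 3 gain 1 and cost $w_e-2p_et$, and append an arc of gain 1 and cost $t^2$. This network represents $\Gamma$ exactly. So Proposition 5 holds with unit gains for $J=h$, with $\beta_j=\ell_j$ and $\beta_{h+1}=10W$. The proofs of Theorems 6 and 7 now encode $h^2$ Boolean variables in size $2^{O(h)}$, and Lemma 1 gives the required entries. ∎

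**Observation.** With unit gains, each path in the proof of Theorem 7 has a cost of the form $\kappa t^2-2p_\pi t+w_\pi$, whose minimum is $w_\pi-p_\pi^2/\kappa$. After rescaling $w$, it follows that under ETH one cannot minimize $w_\pi-p_\pi^2$ over the paths of an acyclic digraph in time $L^{o(\log L)}$. For this concave objective, the enumeration method of [14] is therefore essentially optimal.

### 4.2 Unrestricted objective

The assumption on $\mathbf c$ cannot be dropped.

**Proposition 10.** *With two variables per row and an arbitrary objective, D-min and D-max are NP-complete.*

*Proof.* Both problems are in NP for all instances [2, Theorem 1]. We reduce from MAX-CUT on a graph with vertices $0,\dots,\nu-1$, edge set $\mathcal E\ne\emptyset$ and maximum cut size $\kappa$. Let $r=\lceil\log_2(12|\mathcal E|)\rceil$, $N=r\nu$ and $T(y)=\min\{2y,2-2y\}$. Iterating $4y(1-y)=T(y)+T(y)(1-T(y))$ gives the classical identity (see, e.g., [16])

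$$
\lambda-\lambda^2-\sum_{k=1}^N4^{-k}T^k(\lambda)=4^{-N}u(1-u),\qquad u=T^N(\lambda).
$$

Take $\Lambda=[0,1]$ and the rows $s=1$, $x_0=\lambda s$, $z=\lambda x_0$ and $x_k\le T(x_{k-1})$ for $1\le k\le N$. Minimize

$$
x_0-z-\sum_{k=1}^N4^{-k}x_k+\eta\,\Phi(\mathbf x),\qquad \eta=\frac{4^{-N}}{4|\mathcal E|},
$$

where $\Phi$ is one of

$$
\Phi_+=\sum_{ij\in\mathcal E}|x_{ri}-x_{rj}|,\qquad \Phi_-=\sum_{ij\in\mathcal E}\big(|x_{ri}+x_{rj}-1|+x_{ri+1}+x_{rj+1}\big).
$$

Since $|y-y'|=2\max\{y,y'\}-y-y'$, all rows can be written with two variables.

For a feasible point, put $e_0=0$ and $e_k=2e_{k-1}+T(x_{k-1})-x_k$. Induction gives $|x_k-T^k(\lambda)|\le e_k\le e_N$ and $T^k(\lambda)-x_k\ge e_k-4e_{k-1}$. Compared with the orbit $x_k=T^k(\lambda)$, the term $-\sum_k4^{-k}x_k$ is thus larger by at least $4^{-N}e_N$. The term $\eta\Phi$ is smaller by at most the same amount. So the orbit is optimal, and $f(\lambda)=4^{-N}u(1-u)+\eta\Phi$.

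On every orbit, $\Phi_+\le\kappa$ by convexity, and $\Phi_-\ge|\mathcal E|-\kappa$ by rounding each $x_{ri}$ to 0 or 1. Conversely, $T^r$ maps both $[0,2^{-r}]$ and $[1-2^{-r},1]$ onto $[0,1]$. For any prescribed $u$, some orbit therefore has $(x_{ri})_i$ within $2^{-r}$ of the indicator vector of a maximum cut. That orbit attains both bounds up to $\frac12$.

Take $u=\frac12$ for $\Phi_+$ and $u=0$ for $\Phi_-$. For an integer $k$, the condition $\kappa\ge k$ is then equivalent to $\max f\ge4^{-N-1}+\eta(k-\frac12)$ in the first case, and to $\min f\le\eta(|\mathcal E|-k+\frac12)$ in the second. ∎

## 5 Conclusion

With two variables per inequality, optimizing over a scalar matrix parameter has three levels of difficulty under ETH. It takes time $L^{\Theta(\log L)}$ for unit entries and $L^{\Theta(\log^2L)}$ for general entries, and it is NP-complete once the objective is unrestricted. At each level, the min–min and max–min problems are equally hard.

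We leave two questions open. Our reductions use numbers with polynomially many bits, and we do not know whether the lower bounds persist for coefficients with $O(\log n)$ bits. Lemma 4 also relies on quadratic arc costs, which Lemma 1 obtains from the parameter in the matrix. We do not know whether $n^{\Omega(\log^2n)}$ pieces can occur when only the right-hand side depends affinely on $\lambda$.

## Appendix A: An auxiliary result used in the proof of Theorem 8

The following lemma is essentially due to Nelson [13]; see also [9]. We include a proof for completeness.

**Lemma 11.** *Fix $\lambda$. After $k$ rounds of (6), every irredundant description of a polyhedron $Q_{ij}$ has at most $(m+4)(O(n))^k$ inequalities. After $O(\log n)$ rounds, $f(\lambda)$ is the minimum of the objective over $Q_{12}$.*

*Proof.* Suppose that each $Q_{ij}$ is described by at most $E\ge4$ inequalities. Each set indexed by $l$ in (6) is a projection of a polyhedron in $\mathbb R^3$ defined by at most $2E$ inequalities. That polyhedron has $O(E)$ faces, and hence so does its projection. The intersection (6) thus has $O(nE)$ edges. An irredundant description of a planar polyhedron has one inequality per edge if the polyhedron is full-dimensional, and at most four otherwise. This proves the first assertion.

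Each $Q_{ij}$ always contains the projection of the feasible set, which settles the case $f(\lambda)=-\infty$. Otherwise, define the *target* to be $0\le-1$ if $\mathcal P(\lambda)$ is infeasible, and $-\mathbf c^\top\mathbf x\le-f(\lambda)$ if it is feasible. It suffices to show that the target becomes valid for $Q_{12}$.

Call an inequality *known* if it is valid for some current $Q_{ij}$. If two known inequalities contain $x_l$, any nonnegative combination of them that cancels $x_l$ is known after one more round. By duality, the target is initially a sum of known inequalities. We maintain such a sum, with linearly independent terms by Carathéodory's theorem.

Let $V$ be the set of variables other than $x_1,x_2$ that occur in the terms. There are at most $|V|+3$ terms. Each variable of $V$ cancels, so it occurs at least twice. Since each term has at most two variables, at most six variables of $V$ occur more than twice.

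Among the variables of $V$ that occur exactly twice, greedily choose at least a third so that no two share a term. For each chosen variable, add its two terms. One round thus shrinks $|V|-6$ by a factor of at least $3/2$, and after $O(\log n)$ rounds we have $|V|\le6$. Each remaining variable can be removed in one round, by regrouping the terms that contain it into cancelling pairs.

Now every term involves only $x_1$ and $x_2$. A term that is valid for some $Q_{1l}$ or $Q_{l2}$ becomes valid for $Q_{12}$ after one more round. A constant term is either trivially true or shows that some $Q_{ij}$ is empty, in which case $Q_{12}$ is empty after two more rounds. The target is therefore valid for $Q_{12}$. ∎
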